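\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Sharing Non-Decreasing Costs Optimally:\\ The Exact Price of Stability of Uniform Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$-player cost sharing games in which the cost of a resource is an arbitrary non-decreasing function of the set of its users. Klimm and Schmand showed that the best price of stability of a stable, budget-balanced and uniform protocol lies between $(n/2+1)H_{n/2}$ (for even $n$) and $nH_n$. We determine the price of stability of every such protocol exactly, with lower bounds in acyclic networks with anonymous costs. The optimum is $nH_n$, and only the Shapley protocol attains it.

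We then allow non-negative cost shares that add up to between $1$ and $\beta$ times the cost. When the surplus is not counted as social cost, the best price of stability of a uniform protocol is exactly $nH_n/\beta$ for $\beta\le n$ and $1+n(H_n-1)/\beta$ for $\beta\ge n$. The upper bound is attained by a new protocol that puts a floor under the Shapley potential. The matching lower bound, for general strategy spaces and anonymous costs, needs no stability assumption. It holds even for coarse correlated equilibria and for protocols that know all resources and their costs.
\end{abstract}

\section{Introduction}
When selfish users choose among shared resources such as links, servers or machines, their choices depend on how they are billed. A system designer who cannot dictate the allocation can often still choose the billing rule. The task is then to find a rule that covers the costs, uses little information, and leaves the users with an equilibrium of small total cost. The last requirement is measured by the \emph{price of stability}, the worst-case ratio between the cost of the best pure Nash equilibrium and that of an optimal allocation.

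In the congestion games of Rosenthal~\cite{Ros}, a cost depends on the number of users and is split equally. Heterogeneous users call for costs that depend on the \emph{set} of users. Klimm and Schmand~\cite{KS} studied this model for protocols that are stable (a pure equilibrium always exists), budget-balanced (the shares add up to the cost) and uniform (only the cost function and the users of a resource matter). They found the optimal price of stability to be $H_n=1+\frac12+\dots+\frac1n$ for submodular costs and $n$ for supermodular costs. Their main theorem concerns arbitrary non-decreasing costs. Here the Shapley protocol guarantees $nH_n$, and for even $n$ no protocol guarantees less than $(n/2+1)H_{n/2}$ \cite[Theorems~6 and~13]{KS}.

These bounds are asymptotically a factor of two apart, so they do not decide whether the Shapley protocol is optimal. To our knowledge they have not been improved. Moreover, the lower bound rests on a characterization of the stable, budget-balanced and uniform protocols. It does not tell what a designer can gain by relaxing these requirements. In this paper we address both questions.

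\paragraph{Our Results.}
Table~\ref{tab} gives an overview. All results are for $n\ge2$ players and non-decreasing costs.

First, we compute the price of stability of \emph{every} stable, budget-balanced and uniform protocol (Theorem~\ref{thm:network}). It is finite only for weighted Shapley protocols. For weights $\lambda_1,\dots,\lambda_n>0$ it equals
\begin{equation}\label{eq:Lambda}
\Lambda(\lambda)=\Big(\sum_{j=1}^n\lambda_j\Big)\int_0^\infty\Big(1-\prod_{j=1}^n\big(1-e^{-\lambda_jx}\big)\Big)\,dx .
\end{equation}
The lower bounds hold in acyclic networks with $O(n)$ edges and anonymous costs. We have $\Lambda(\lambda)\ge nH_n$, with equality only for equal weights. This closes the gap for every $n$ and shows that the Shapley protocol is the unique optimal protocol in this class.

Second, we determine the exact trade-off between budget-balance and efficiency. Call a protocol \emph{$\beta$-balanced} if its shares are non-negative and add up, on each resource, to between $1$ and $\beta$ times the cost. The social cost remains the total cost of the resources. The best price of stability of a uniform $\beta$-balanced protocol is
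\begin{equation}\label{eq:rho}
\rho_n(\beta)=
\begin{cases}
nH_n/\beta, & \text{if } 1\le\beta\le n,\\
1+n(H_n-1)/\beta, & \text{if } \beta\ge n.
\end{cases}
\end{equation}
It is attained by a new stable protocol, the \emph{floored Shapley protocol} (Theorem~\ref{thm:upper}).

Third, the matching lower bound (Theorem~\ref{thm:lower}) uses no characterization and is therefore much more general, even for $\beta=1$. The protocol need not be stable. It may be \emph{resource-aware}, i.e., depend on everything except the strategy sets. The bound holds for mixed, correlated and coarse correlated equilibria. If the surplus payments are counted as social cost, the same construction gives $nH_n$ for every $\beta$, so that overcharging does not help. These instances have anonymous costs but are not networks. For uniform protocols and pure equilibria, the bound $\rho_n(\beta)$ also holds in networks with set-dependent costs (Corollary~\ref{cor:network}). Ignorance of the strategy sets is essential: a budget-balanced protocol that knows them can guarantee $H_n$ (Proposition~\ref{pro:separable}).

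\begin{table}[tb]
\caption{\label{tab}The best price of stability within each class of protocols, for $n$ players and non-decreasing costs. The previous lower bound in the first row was $(n/2+1)H_{n/2}$~\cite{KS}.}
\begin{center}\small
\begin{tabular}{@{}lccc@{}}
\toprule
Protocols & Value & Lower bd. & Upper bd.\\
\midrule
stable, budget-balanced, uniform & $nH_n$ & Cor.~\ref{cor:unique} & \cite{KS}\\
weighted Shapley with weights $\lambda$ & $\Lambda(\lambda)$ & Thm.~\ref{thm:network} & Pro.~\ref{pro:weighted}\\
$\beta$-balanced, uniform & $\rho_n(\beta)$ & Thm.~\ref{thm:lower} & Thm.~\ref{thm:upper}\\
$\beta$-balanced, resource-aware & $\rho_n(\beta)$ & Thm.~\ref{thm:lower} & Thm.~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Related Work.}
Anshelevich et al.~\cite{ADK} proved that equal sharing of constant costs has price of stability $H_n$. Our upper bounds use their method of comparing a potential with the social cost. Our lower bounds, like that of~\cite{KS}, contain their example in which the players leave a common edge one after another. Chen, Roughgarden and Valiant~\cite{CRV} made the protocol itself the object of optimization, and Gopalakrishnan, Marden and Wierman~\cite{GMW} characterized the stable uniform protocols. The bound $H_n$ for submodular costs is also due to Roughgarden and Schrijvers~\cite{RS}. Optimal sharing rules for weighted congestion games are studied in~\cite{GKK,GKR}.

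The potential of the (weighted) Shapley value and its recursion are due to Hart and Mas-Colell~\cite{HM}. Kollias and Roughgarden~\cite{KR} determined the price of stability of weighted Shapley sharing for \emph{constant} costs and every weight vector. We borrow their view of the potential of a constant cost as the expected maximum of exponential random variables, which is the integral in~\eqref{eq:Lambda}.

Von Falkenhausen and Harks~\cite{FH,HF} obtained a logarithmic price of stability in matroid games with protocols tailored to the instance. Resource-aware protocols were introduced by Christodoulou and Sgouritsa~\cite{CS}. They were combined with overcharging in~\cite{CGS,CGLS}, where the objective is the price of anarchy and the surplus counts as cost. Approximate budget-balance is a standard relaxation for cost sharing mechanisms; see, e.g.,~\cite{RSu}. Christodoulou et al.~\cite{CGGS} used dominance arguments in two-strategy games to bound the price of stability for correlated equilibria, and we use the same device.

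\section{Preliminaries}
We use the model of~\cite{KS}. Let $[k]=\{1,\dots,k\}$, and let $N=[n]$ with $n\ge2$ be the set of players. We write $S-i$ for $S\setminus\{i\}$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\R^N$.

A \emph{resource allocation model} consists of a finite set $R$ of resources, a non-empty strategy set $\mathcal P_i\subseteq2^R$ for each player, and a non-decreasing cost function $C^r:2^N\to\R_{\ge0}$ with $C^r(\emptyset)=0$ for each resource. A cost function is \emph{anonymous} if it depends only on the number of users. In a \emph{network} model, $R$ is the edge set of a directed graph and $\mathcal P_i$ consists of all paths from a given source to a given sink. For a strategy vector $P$, let $P^r=\{i:r\in P_i\}$. The social cost is $C(P)=\sum_rC^r(P^r)$, and $\OPT$ is its minimum.

A \emph{protocol} specifies, for every model, shares $c_i^r(S)$ for all $r\in R$ and $i\in S\subseteq N$. Player $i$ pays $C_i(P)=\sum_{r\in P_i}c_i^r(P^r)$. Protocols of this general form are also called \emph{separable}. A distribution over strategy vectors $P$ is a \emph{coarse correlated equilibrium} if $\mathbb E[C_i(P)]\le\mathbb E[C_i(P_i',P_{-i})]$ for all $i$ and $P_i'\in\mathcal P_i$. This includes mixed and correlated equilibria, and the point masses with this property are the \emph{pure Nash equilibria}. The price of stability of a game is the least ratio $C(P)/\OPT$ over its pure Nash equilibria. It is $\infty$ if there is none, and $0/0=1$. The price of stability of a protocol is the supremum over all $n$-player models.

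A protocol is
\begin{itemize}
\item[--] \emph{stable} if every induced game has a pure Nash equilibrium;
\item[--] \emph{budget-balanced} if $\sum_{i\in S}c_i^r(S)=C^r(S)$ for all $r$ and $S$;
\item[--] \emph{$\beta$-balanced}, for $\beta\ge1$, if all shares are non-negative and $C^r(S)\le\sum_{i\in S}c_i^r(S)\le\beta C^r(S)$ for all $r$ and $S$;
\item[--] \emph{uniform} if the functions $c_i^r$ are determined by $C^r$;
\item[--] \emph{resource-aware} if the functions $c_i^r$ are determined by $r$, $R$ and $(C^{r'})_{r'\in R}$.
\end{itemize}
Uniform protocols are resource-aware. Dividing all shares by $\beta$ does not change the equilibria, so $\beta$-balance may also be read as recovering at least a $1/\beta$ fraction of each cost without ever overcharging. We drop the superscript $r$ when discussing a single resource.

\begin{definition}[Generalized weighted Shapley protocol~\cite{KaS}]
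A \emph{weight system} consists of $\lambda\in\R^N_{>0}$ and an ordered partition of $N$ into non-empty classes. For $T\ne\emptyset$, let $\overline T$ be the intersection of $T$ with the first class that it meets, and let $\Delta(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}C(U)$. The shares are
\[
c_i(S)=\sum_{T\subseteq S:\ i\in\overline T}\frac{\lambda_i}{\lambda(\overline T)}\,\Delta(T).
\]
With a single class this is the \emph{weighted Shapley protocol}. If in addition all weights are equal, it is the \emph{Shapley protocol}.
\end{definition}

These protocols are uniform and budget-balanced. If $C$ vanishes on all proper subsets of $S$, only the term $T=S$ remains. Then $C(S)$ is split among the players of $\overline S$ in proportion to their weights.

For a single class, let $\Phi(S)=\sum_{\emptyset\ne T\subseteq S}\Delta(T)/\lambda(T)$. This is the potential of~\cite{HM}. For $i\in S$ it satisfies
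\begin{equation}\label{eq:HM}
c_i(S)=\lambda_i\big(\Phi(S)-\Phi(S-i)\big),\qquad
\lambda(S)\Phi(S)=C(S)+\sum_{j\in S}\lambda_j\Phi(S-j).
\end{equation}
The first identity is immediate, and the second is its sum over $S$.

Call a resource \emph{flat} if every non-empty set of users costs $1$. Then $\Delta(T)=(-1)^{|T|+1}$, and expanding the product shows that its potential is
\[
F(S)=\int_0^\infty\Big(1-\prod_{j\in S}\big(1-e^{-\lambda_jx}\big)\Big)\,dx .
\]
Thus $\Lambda(\lambda)=\lambda(N)F(N)$. The increment
\begin{equation}\label{eq:incr}
F(S)-F(S-i)=\int_0^\infty e^{-\lambda_ix}\prod_{j\in S-i}\big(1-e^{-\lambda_jx}\big)\,dx
\end{equation}
is positive and does not increase when $S$ grows.

For unit weights, $\Phi(S)$ can be as small as $C(S)/n$, which is the source of the factor $n$ in $nH_n$. Our new protocol follows the recursion in~\eqref{eq:HM} but never lets the potential fall below $\frac{\beta}{n}C(S)$.

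\begin{definition}[Floored Shapley protocol]
Let $\beta\ge1$ and $a=\beta/n$. Set $\Psi(\emptyset)=0$ and, for $S\neq\emptyset$,
\begin{equation}\label{eq:floor}
\Psi(S)=\max\bigg\{aC(S),\ \frac1{|S|}\Big(C(S)+\sum_{j\in S}\Psi(S-j)\Big)\bigg\}.
\end{equation}
The shares are $c_i(S)=\Psi(S)-\Psi(S-i)$.
\end{definition}

For $\beta=1$ the second term always attains the maximum, and we recover the Shapley protocol.

\begin{proposition}\label{pro:floor}
The floored Shapley protocol is uniform, $\beta$-balanced and stable. Every minimizer of $\Psi(P)=\sum_r\Psi^r(P^r)$ is a pure Nash equilibrium.
\end{proposition}

\begin{proof}
Uniformity and $\Psi\ge0$ are clear. A unilateral deviation changes $\Psi(P)$ and the cost of the deviating player by the same amount. Hence every minimizer is an equilibrium.

We show $\Psi(S-i)\le\Psi(S)$ by induction on $s=|S|$. If $\Psi(S-i)=aC(S-i)$, which includes the case $s=1$, then $\Psi(S-i)\le aC(S)\le\Psi(S)$. Otherwise,
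\begin{align*}
(s-1)\Psi(S-i)&=C(S-i)+\sum_{j\in S-i}\Psi(S-i-j)\\
&\le C(S)+\sum_{j\in S-i}\Psi(S-j)\ \le\ s\Psi(S)-\Psi(S-i),
\end{align*}
by the induction hypothesis and~\eqref{eq:floor}. So the shares are non-negative.

The shares add up to $s\Psi(S)-\sum_{j\in S}\Psi(S-j)$. By~\eqref{eq:floor} this is at least $C(S)$, with equality if the second term attains the maximum. If the first term does, the sum is at most $s\Psi(S)=saC(S)\le\beta C(S)$.
\end{proof}

\section{The Efficiency of Floored and Weighted Shapley Cost Sharing}\label{sec:upper}
We now bound the cost of the equilibria that minimize the two potentials.

\subsection{Floored Shapley Cost Sharing}

\begin{lemma}\label{lem:sandwich}
Let $b_s=\max\{a,1\}+H_s-1$. Then $aC(S)\le\Psi(S)\le b_{|S|}C(S)$ for all non-empty $S$.
\end{lemma}

\begin{proof}
The lower bound is part of~\eqref{eq:floor}. For the upper bound we use induction on $s=|S|$. For $s=1$ it holds with equality. For $s\ge2$, the first term in~\eqref{eq:floor} is at most $b_sC(S)$. Since $C$ is non-decreasing, the second is at most $(1/s+b_{s-1})C(S)=b_sC(S)$.
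\end{proof}

\begin{theorem}\label{thm:upper}
For every $\beta\ge1$, the floored Shapley protocol has price of stability at most $\rho_n(\beta)$.
\end{theorem}

\begin{proof}
Let $P$ minimize $\Psi$ and let $\hat P$ be socially optimal. Lemma~\ref{lem:sandwich} gives
$aC(P)\le\Psi(P)\le\Psi(\hat P)\le b_nC(\hat P)$. Finally,
\[
\frac{b_n}{a}=\frac{\max\{\beta,n\}+n(H_n-1)}{\beta}=\rho_n(\beta).\qedhere
\]
\end{proof}

For $\beta=n$ the guarantee is $H_n$. A designer who knows the strategy sets can keep this guarantee and restore budget-balance. We use the idea of charging a deviating player the full cost, as in~\cite{FH}.

\begin{proposition}\label{pro:separable}
There is a stable, budget-balanced separable protocol with non-negative shares and price of stability at most $H_n$.
\end{proposition}

\begin{proof}
Let $c$ be the floored Shapley protocol with $\beta=n$, so that $a=1$. We first show $c_i(S)\le C(S)$ by induction on $s=|S|$. This is clear if $\Psi(S)=C(S)$, which includes $s=1$. Otherwise $s\Psi(S)=C(S)+\sum_{j\in S}\Psi(S-j)$. By~\eqref{eq:floor} we also have $s\Psi(S-i)\ge\Psi(S-i)+\sum_{j\in S-i}\Psi(S-i-j)$. Subtracting gives
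\[
s\,c_i(S)\le C(S)+\sum_{j\in S-i}c_i(S-j)\le sC(S).
\]

Given a model, fix a minimizer $P$ of $\Psi$ and define new shares on each resource $r$. For the user set $P^r$, scale the shares $c_i^r(P^r)$ down so that they add up to $C^r(P^r)$. For a user set $P^r\cup\{i\}$ with $i\notin P^r$, charge everything to $i$. For all other sets, split the cost equally. A player deviating from $P$ now saves no more than under $c$ on the resources she leaves, and pays no less on those she joins. So $P$ remains an equilibrium, and $C(P)\le H_n\OPT$ by the proof of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Weighted Shapley Cost Sharing}

\begin{proposition}\label{pro:weighted}
The weighted Shapley protocol with weights $\lambda$ has price of stability at most $\Lambda(\lambda)$.
\end{proposition}

\begin{proof}
We claim that $C(S)/\lambda(N)\le\Phi(S)\le F(S)C(S)$ for all $S$. This holds for $S=\emptyset$. For $S\neq\emptyset$, induction and~\eqref{eq:HM} give
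\[
C(S)\le\lambda(S)\Phi(S)\le C(S)\Big(1+\sum_{j\in S}\lambda_jF(S-j)\Big)=C(S)\lambda(S)F(S),
\]
where the equation is~\eqref{eq:HM} for a flat resource. This proves the claim.

A deviation of player $i$ changes her cost by $\lambda_i$ times the change in $\Phi(P)=\sum_r\Phi^r(P^r)$. So a minimizer $P$ of $\Phi$ is an equilibrium. For a social optimum $\hat P$ we obtain $C(P)\le\lambda(N)\Phi(P)\le\lambda(N)\Phi(\hat P)\le\lambda(N)F(N)C(\hat P)$.
\end{proof}

\section{General Cost Sharing Protocols}
In this section we show that Theorem~\ref{thm:upper} and Proposition~\ref{pro:weighted} are tight. In both constructions the players leave a cheap flat resource one at a time. Each departure puts an additional charge on player~$1$, who leaves last and then accepts a single very expensive alternative. In~\cite{KS}, half of the players produce the harmonic sum and the other half produce the linear factor. Passing the charges to player~$1$ lets all $n$ players contribute to both.

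The following lemma provides a good order of departure, however asymmetric the protocol is.

\begin{lemma}\label{lem:order}
Let $g\in\R^N_{>0}$ and $\ell\in\{1,2\}$. Let $f_i(S)$, $i\in S\subseteq N$, be numbers with $\sum_{i\in S}f_i(S)\ge1$ for all non-empty $S$. Then there is an ordering $i_1,\dots,i_n$ of $N$ with
\[
\sum_{k=\ell}^n\frac{f_{i_k}(\{i_1,\dots,i_k\})}{g_{i_k}}\ \ge\ \frac{n}{g(N)}\sum_{k=\ell}^n\frac1k .
\]
For $\ell=1$, the inequality can be made strict unless all $g_i$ are equal.
\end{lemma}

\begin{proof}
For a set $S$ of size $s\ge1$, let $W(S)$ be the maximum of $\sum_{k=\ell}^sf_{i_k}(\{i_1,\dots,i_k\})/g_{i_k}$ over all orderings of $S$, and let $h_s=\sum_{k=\ell}^s1/k$. We show $g(S)W(S)\ge sh_s$ by induction. For $s=1$ this reads $f_i(\{i\})\ge1$ if $\ell=1$, and $0\ge0$ if $\ell=2$.

Let $s\ge2$. Putting $i$ last shows $W(S)\ge f_i(S)/g_i+W(S-i)$. We multiply by $g_i$, sum over $i\in S$ and apply the induction hypothesis:
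\[
g(S)W(S)\ \ge\ 1+(s-1)h_{s-1}\sum_{i\in S}\frac{g_i}{g(S)-g_i}.
\]
The function $x/(1-x)$ is strictly convex on $(0,1)$, and the numbers $g_i/g(S)$ have mean $1/s$. So the last sum is at least $s/(s-1)$, and $g(S)W(S)\ge1+sh_{s-1}=sh_s$. If $\ell=1$ and the $g_i$ are not all equal, the step for $S=N$ is strict because $h_{n-1}>0$.
\end{proof}

\subsection{Stable and Budget-Balanced Uniform Protocols}
As in~\cite[Proposition~12]{KS}, we use the following special case of~\cite[Theorem~1]{GMW}. It is needed in this subsection only.

\begin{proposition}[Gopalakrishnan, Marden and Wierman]\label{pro:GMW}
Every stable, budget-balanced and uniform protocol is the generalized weighted Shapley protocol of some weight system.
\end{proposition}

\begin{theorem}\label{thm:network}
Consider a stable, budget-balanced and uniform protocol. If it is the weighted Shapley protocol with weights $\lambda$, its price of stability is exactly $\Lambda(\lambda)$. If it is not a weighted Shapley protocol, its price of stability is infinite. Both statements remain true when restricted to acyclic networks with anonymous costs and at most $5n+2$ edges.
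\end{theorem}

\begin{proof}
Take the weight system given by Proposition~\ref{pro:GMW}.

\textbf{First case:} there are at least two classes. We use the network of~\cite[Proposition~10]{KS}. Let $i$ be a player outside the first class, and let an edge $(w,t)$ cost $M>1$ when it has $n$ users and $0$ otherwise. All other players route from $w$ to $t$. Player $i$ routes from $s_i$ to $t$, and there are a free edge $(s_i,w)$ and a flat edge $(s_i,t)$. She pays nothing on $(w,t)$, so the unique equilibrium costs $M$, whereas $\OPT=1$. As $M$ is arbitrary, the price of stability is infinite.

\textbf{Second case:} there is one class. By Proposition~\ref{pro:weighted}, it suffices to prove the lower bound. Write $\Lambda=\Lambda(\lambda)$, fix $\theta\in(0,1)$, and let $y_k=F([k])-F([k-1])>0$. Then $\lambda_1y_1=1$ and $\sum_ky_k=F(N)$.

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[scale=0.95,
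 v/.style={circle,fill=black!20,minimum size=15pt,inner sep=0pt},
 c/.style={->,very thick}, f/.style={->}]
\node[v](s1) at (-1.5,0){$s_1$};
\node[v](s2) at (2.2,0.9){$s_2$};
\node[v](s3) at (5,1.4){$s_3$};
\node[v](u1) at (0,0){$u_1$};   \node[v](v1) at (1.5,0){$v_1$};
\node[v](u2) at (3,0){$u_2$};   \node[v](v2) at (4.5,0){$v_2$};
\node[v](u3) at (6,0){$u_3$};   \node[v](v3) at (7.5,0){$v_3$};
\node[v](t1) at (9.3,0){$t_1$};
\node[v](w) at (4.5,-1.6){$w$}; \node[v](t) at (8,-1.6){$t$};
\draw[c](u1)--node[below]{$e_1$}(v1);
\draw[c](u2)--node[below]{$e_2$}(v2);
\draw[c](u3)--node[above]{$e_3$}(v3);
\draw[c](w)--node[below]{$e_0$}(t);
\draw[f](v1)--(u2); \draw[f](v2)--(u3); \draw[f](v3)--(t1);
\draw[f](v1)--(w);  \draw[f](v2)--(w);  \draw[f](v3)--(w);
\draw[f](s1)--(u1); \draw[f](s2)--(u1); \draw[f](s2)--(u2);
\draw[f](s3)--(u3); \draw[f](s3) to[bend right=35] (u1);
\draw[f](s1) to[bend right=15] (w); \draw[f](t)--(t1);
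\end{tikzpicture}
\end{center}
\caption{\label{fig}The network of Theorem~\ref{thm:network} for $n=3$. Thin edges are free.}
\end{figure}

The network is shown in Figure~\ref{fig}. It has the following costly edges.
\begin{itemize}
\item[--] The edge $e_0=(w,t)$ costs $\theta\Lambda$ when it has $n$ users, and $0$ otherwise.
\item[--] The edge $e_1=(u_1,v_1)$ is flat.
\item[--] For $2\le k\le n$, the edge $e_k=(u_k,v_k)$ costs $0$ when it has at most one user, and $\theta(\lambda_1+\lambda_k)y_k+(p-2)\Lambda$ when it has $p\ge2$ users.
\end{itemize}
The free edges are $(s_k,u_k)$ and $(v_k,w)$ for all $k$, $(v_k,u_{k+1})$ for $k<n$, $(s_k,u_1)$ for $k\ge2$, and $(s_1,w)$, $(v_n,t_1)$, $(t,t_1)$. The graph is acyclic and has $5n+2$ edges. Player~$1$ routes from $s_1$ to $t_1$, and each player $k\ge2$ routes from $s_k$ to $t$.

Every player $k\ge2$ must use $e_0$. Player~$1$ has exactly one path that avoids $e_0$, and this \emph{long path} contains $e_1,\dots,e_n$. In particular $\OPT>0$. If she takes the long path and all others use only the costly edges $e_1$ and $e_0$, the social cost is $1$. Hence $\OPT\le1$.

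Suppose that $P$ is a pure Nash equilibrium with $C(P)<\theta\Lambda$. Then player~$1$ takes the long path, and each of $e_2,\dots,e_n$ has at most two users. The first costly edge of a player $k\ge2$ is $e_1$ or $e_k$. If she continued to a further edge $e_j$ with $j\ge2$, she would share it with player~$1$ alone and pay a positive amount. She could save this by going to $w$ directly after her first costly edge. So, apart from $e_0$, her only costly edge is $e_1$ or $e_k$.

Let $S\ni1$ be the set of users of $e_1$, and let $k=\max S$. Suppose $k\ge2$. As $S\subseteq[k]$, equations~\eqref{eq:HM} and~\eqref{eq:incr} show that player $k$ pays at least $\lambda_ky_k$ on $e_1$. On $e_k$ she would meet only player~$1$ and pay $\theta\lambda_ky_k$, a contradiction. Thus $S=\{1\}$, every player $k\ge2$ uses $e_k$, and
\[
C_1(P)=1+\theta\lambda_1\sum_{k=2}^ny_k>\theta\lambda_1F(N).
\]
On the path $s_1,w,t,t_1$, player~$1$ would pay $\theta\Lambda\lambda_1/\lambda(N)=\theta\lambda_1F(N)$. This is again a contradiction. So every pure Nash equilibrium costs at least $\theta\Lambda$, and we let $\theta\to1$.
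\end{proof}

\begin{corollary}\label{cor:unique}
The Shapley protocol has price of stability exactly $nH_n$. Every other stable, budget-balanced and uniform protocol has a strictly larger price of stability, even in acyclic networks with anonymous costs.
\end{corollary}

\begin{proof}
For unit weights, \eqref{eq:HM} gives $F(S)=H_{|S|}$ and hence $\Lambda=nH_n$. For weights that are not all equal, apply Lemma~\ref{lem:order} with $\ell=1$, $g=\lambda$ and $f_i(S)=\lambda_i(F(S)-F(S-i))$. For every ordering the left-hand side telescopes to $F(N)$, so $\Lambda(\lambda)>nH_n$. The claim now follows from Theorem~\ref{thm:network}.
\end{proof}

\subsection{Resource-Aware and \boldmath$\beta$-Balanced Protocols}
Without stability there need not be a potential. A player's share of a flat resource may even drop when others leave, which can stop the cascade of departures. We therefore add resources that penalize every departure out of order. The resulting game is solved by the following standard argument.

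\begin{lemma}\label{lem:dom}
Let each player $i$ have two strategies $O_i$ and $Q_i$. Suppose that for every $k$ we have $C_k(Q_k,P_{-k})<C_k(O_k,P_{-k})$ whenever $P_j=Q_j$ for all $j>k$. Then $Q$ is a pure Nash equilibrium and the only coarse correlated equilibrium.
\end{lemma}

\begin{proof}
Clearly $Q$ is an equilibrium. Consider a coarse correlated equilibrium in which all players $j>k$ play $Q_j$ with probability one; for $k=n$ this is no restriction. If player $k$ played $O_k$ with positive probability, always playing $Q_k$ would strictly lower her expected cost. The claim follows by downward induction on $k$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\beta\ge1$ and $\epsilon>0$, and consider any $\beta$-balanced resource-aware protocol, stable or not. For each of the inequalities
\[
\text{\rm(i)}\ \ C(Q)\ge(\rho_n(\beta)-\epsilon)\,\OPT,\qquad
\text{\rm(ii)}\ \ \sum_{i\in N}C_i(Q)\ge(nH_n-\epsilon)\,\OPT,
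\]
there is an $n$-player model whose only coarse correlated equilibrium is a pure Nash equilibrium $Q$ that satisfies the inequality. The model has anonymous costs, at most two strategies per player, and $\OPT>0$.
\end{theorem}

\begin{proof}
Write $\kappa=nH_n$ and $\rho=\rho_n(\beta)$, and note that $\kappa/\beta\le\rho\le\kappa$. Choose $q\in(1,2]$ close to $1$ and then a large integer $m$ such that $m\kappa/(\beta q^2)\ge n\beta+1$ and
\begin{equation}\label{eq:choice}
\frac{m\rho/q^2-(n\beta+1)}{m+n}\ge\rho-\epsilon,\qquad
\frac{m\kappa/q^2-\beta(n\beta+1)}{m+n}\ge\kappa-\epsilon .
\end{equation}
Cover $[1/\kappa,\beta]$ by finitely many, say $J$, intervals $[x,qx]$ with $x\ge1/\kappa$, and let $L=\lceil2n^2\beta^2\kappa m\rceil$.

\medskip\noindent\textbf{Step 1: The resources.}
A \emph{threshold} resource costs $1$ if all $n$ players use it, in which case we call it \emph{active}. Otherwise it costs $0$, and then all its shares are $0$ by $\beta$-balance. Let $R$ consist of $LJ^n$ threshold resources, $LJ^n$ flat resources, and a resource $r_0$ that costs $1/\kappa$ for every non-empty set of users. Since the protocol is resource-aware, all shares are now fixed, and we may choose the strategy sets depending on them. Resources that occur in no strategy cost nothing.

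Suppose that $c_i^r(N)<1/\kappa$ for some threshold resource $r$ and player $i$. Give $i$ the strategies $\{r\}$ and $\{r_0\}$, and give everybody else only $\{r\}$. Player $i$ pays at least $1/\kappa$ on $r_0$ and so strictly prefers $r$. The only equilibrium costs $1$ while $\OPT=1/\kappa$, and both (i) and (ii) hold.

We may thus assume that $c_i^r(N)\in[1/\kappa,\beta]$ for all threshold resources and all $i$. For flat resources, $c_i^r(\{i\})\in[1,\beta]$. By the pigeonhole principle, there are $L$ threshold resources, $L$ flat resources, and numbers $g_i,d_i\ge1/\kappa$ such that for all $i\in N$,
\begin{equation}\label{eq:cells}
\begin{aligned}
g_i&\le c_i^r(N)\le qg_i &&\text{for these threshold resources,}\\
d_i&\le c_i^r(\{i\})\le qd_i &&\text{for these flat resources.}
\end{aligned}
\end{equation}
We use only these resources from now on. Note that $g(N)\le\beta$.

\medskip\noindent\textbf{Step 2: The order of the players.}
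Let $K$ be a set of $m$ flat resources, and let $f_i(S)=\frac1m\sum_{r\in K}c_i^r(S)$. We apply Lemma~\ref{lem:order} to $f$ and $g$, with $\ell$ as specified below, and rename the players so that the ordering is $1,\dots,n$. Put
\[
y_k=f_k([k])/g_k,\qquad Y=y_1+\dots+y_n .
\]
Then $0\le y_k\le\beta\kappa$ and $y_1\ge1/\beta$. We also fix a number $\tau$ and the type of a set $Z$ of resources, which will carry the equilibrium cost.
\begin{itemize}
\item[--] For (ii), and for (i) with $\beta\le n$, take $\ell=1$. Then $Y\ge\kappa/g(N)\ge\kappa/\beta$. Let $\tau=1$, and let $Z$ consist of threshold resources.
\item[--] For (i) with $\beta>n$, take $\ell=2$. Then $Y-y_1\ge n(H_n-1)/\beta=\rho-1$. Let $\tau=\min\{1,y_1\}$, so that $Y/\tau\ge1+(Y-y_1)\ge\rho$. Let $Z$ consist of threshold resources if $y_1\ge1$, and of flat resources if $y_1<1$.
\end{itemize}
In all cases $1/\beta\le\tau\le1$ and $Y/\tau\ge\kappa/\beta$, and for (i) we have $Y/\tau\ge\rho$.

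\medskip\noindent\textbf{Step 3: The strategies.}
Take flat resources $r_1,\dots,r_n$, sets of threshold resources $U_k$ for $2\le k\le n$ and $B_{kj}$ for $1\le j<k\le n$, and the set $Z$. They are disjoint from each other and from $K$, and their sizes are
\[
|U_k|=\Big\lfloor\frac{my_k}{q}\Big\rfloor,\qquad
|B_{kj}|=2|U_k|,\qquad
|Z|=\Big\lfloor\frac{mY}{\tau q^2}-n\beta\Big\rfloor .
\]
By the choice of $m$ we have $|Z|\ge1$. The sets $U_k$ and $B_{kj}$ together have at most $n^2\beta\kappa m$ elements, and $|Z|\le n\beta^2\kappa m$. So $L$ resources of each type suffice. Each player $i$ has two strategies $O_i$ and $Q_i$, defined as follows.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Resources & Contained in & Active exactly when\\
\midrule
$K$ & $O_1,\dots,O_n$ only & --\\
$r_i$ & $O_i$ only & --\\
$U_k$ & all strategies except $Q_1$ and $O_k$ & $P_1=O_1$ and $P_k=Q_k$\\
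$B_{kj}$ & all strategies except $O_j$ and $Q_k$ & $P_j=Q_j$ and $P_k=O_k$\\
$Z$ (threshold) & all strategies except $O_1$ & $P_1=Q_1$\\
$Z$ (flat) & $Q_1$ only & --\\
\bottomrule
\end{tabular}
\end{center}
It follows that $C(O)=m+n$ and $C(Q)=|Z|$. Every strategy vector other than $Q$ uses some $r_i$. Hence $0<\OPT\le m+n$.

\medskip\noindent\textbf{Step 4: The equilibrium.}
We verify the hypothesis of Lemma~\ref{lem:dom}. Let $k\ge2$, and suppose that all players $l>k$ play $Q_l$. Then the sets $B_{lk}$ with $l>k$ are inactive whatever player $k$ does. The only other resources whose users depend on her choice are $r_k$ and those in $K$, $U_k$ and $B_{kj}$ with $j<k$. With $Q_k$ she pays at most $qg_k|U_k|$ for these. With $O_k$ she pays at least $1$ for $r_k$, and in addition one of the following amounts.
\begin{itemize}
\item[--] If all $j<k$ play $O_j$, the user set of $K$ is $[k]$. For $K$ she pays $mf_k([k])=mg_ky_k\ge qg_k|U_k|$.
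\item[--] If some $j<k$ plays $Q_j$, then $B_{kj}$ is active. For it she pays at least $2g_k|U_k|\ge qg_k|U_k|$.
\end{itemize}
As all shares are non-negative, she strictly prefers $Q_k$.

Now suppose that all players $k\ge2$ play $Q_k$, so that no $B_{kj}$ is active. With $Q_1$, player~$1$ pays only for $Z$. Each resource of $Z$ costs her at most $qg_1\tau$. For threshold resources this is~\eqref{eq:cells} with $\tau=1$. For flat resources we have $\tau=y_1$ and
$c_1^r(\{1\})\le qd_1\le qf_1(\{1\})=qg_1y_1$. Since $q\beta\tau\ge1$,
\[
C_1(Q)\le qg_1\tau|Z|\le g_1\Big(\frac{mY}{q}-n\Big).
\]
With $O_1$, she is alone on $K$ and all sets $U_k$ are active. Hence
\[
C_1(O_1,Q_{-1})\ge mg_1y_1+g_1\sum_{k=2}^n\Big(\frac{my_k}{q}-1\Big)>g_1\Big(\frac{mY}{q}-n\Big).
\]
By Lemma~\ref{lem:dom}, $Q$ is the only coarse correlated equilibrium.

\medskip\noindent\textbf{Step 5: The cost.}
For (i), we have $C(Q)=|Z|\ge m\rho/q^2-(n\beta+1)$. For (ii), $Z$ consists of threshold resources, $\tau=1$ and $g(N)Y\ge\kappa$. By~\eqref{eq:cells} and $g(N)\le\beta$,
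\[
\sum_{i\in N}C_i(Q)\ge g(N)|Z|\ge\frac{m\kappa}{q^2}-\beta(n\beta+1).
\]
Both claims now follow from~\eqref{eq:choice} and $\OPT\le m+n$.
\end{proof}

For uniform protocols, set-dependent costs allow us to turn these models into networks.

\begin{corollary}\label{cor:network}
For every $\beta\ge1$, the best price of stability of a $\beta$-balanced protocol is exactly $\rho_n(\beta)$, both among uniform and among resource-aware protocols. For uniform protocols this remains true in network models with set-dependent costs.
\end{corollary}

\begin{proof}
The first statement combines Proposition~\ref{pro:floor} with Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, take a uniform protocol and the model and equilibrium $Q$ of Theorem~\ref{thm:lower}(i). Represent each resource by an edge with the same cost function and two endpoints of its own.

For a player $i$ with strategies $O_i$ and $Q_i$, add vertices $s_i$, $w_i$, $t_i$ and new edges, called her \emph{links}. They join the edges of $O_i\cap Q_i$ into a path from $s_i$ to $w_i$, and the edges of $O_i\setminus Q_i$ and of $Q_i\setminus O_i$ into two paths from $w_i$ to $t_i$. A player with one strategy gets a single such path from $s_i$ to $t_i$. A link of player $i$ costs $0$ if its user set is contained in $\{i\}$, and $C(Q)$ otherwise.

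The $(s_i,t_i)$-paths that avoid the links of other players correspond exactly to the original strategies of $i$. If all players use such paths, then by uniformity all private and social costs are as in the original model. So the optimum does not increase. A pure Nash equilibrium of the network game either corresponds to $Q$ or has a player on another player's link. In both cases it costs at least $C(Q)$.
\end{proof}

\end{document}
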